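# On the existence of convergent multi-step modulus-based matrix splitting iteration methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which linear complementarity problems LCP(A, q) the splittings of a multi-step modulus-based method can be chosen so that its iterates converge, from every initial vector, to a solution of the modulus equation. When A is an R₀-matrix and all solutions are nondegenerate, this is possible if and only if the number of solutions is odd. For order n ≥ 3, global linear convergence to a single point is possible if and only if the solution is unique and A is an R₀-matrix, and then ten steps per iteration suffice. Two steps suffice for almost every uniquely solvable problem of odd order n ≥ 3. The splittings are built from the solutions, so these are existence results. Examples show that their dependence on q cannot be removed.

**Keywords:** linear complementarity problem, modulus-based iteration method, necessary and sufficient condition, fixed point index

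**MSC 2020:** 90C33, 65H10

## 1 Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $LCP(A,q)$ asks for $z\in R^n$ with
$$z\ge0,\qquad r=Az+q\ge0,\qquad z^Tr=0.\tag{1}$$
Its theory and applications are described in [1,2]. The modulus-based matrix splitting method of Bai [3] solves an equivalent absolute value equation, and the two-step method of Zhang [4] alternates between two splittings of $A$. The convergence domain of the latter was enlarged for $H_+$-matrices in [5–7]. A recent survey is [8].

Fang, Fu and Gu [7, Section 3.1] considered which problems methods of this type can be applied to at all. They argued that convergence from an arbitrary initial vector calls for a uniquely solvable modulus equation. They then proved that this equation is uniquely solvable whenever (1) is, even for a single $q$. This leaves open whether a convergent method exists under their condition, and what happens when there are several solutions and the limit may depend on the initial vector. The convergence theorems known to us assume definiteness, the $H_+$-property or a contraction inequality, and do not answer these questions.

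In this paper we allow any fixed finite number of splittings and prove the following.

1. If all solutions are nondegenerate and their number is even, no method converges globally (Theorem 3.1.1). If the number is odd and $A$ is an $R_0$-matrix, some method does (Theorem 3.2.1).
2. For $n\ge3$, a method converging linearly to one point exists exactly when the solution is unique and $A$ is an $R_0$-matrix. Ten steps suffice, however large $n$ is (Theorem 3.3.1). Generically, two steps suffice for odd $n$ and three for even $n$ (Theorem 3.3.2).
3. If $A$ has nonzero principal minors and one method works for every $q$, then $A$ has degree $\pm1$ (Theorem 3.1.2). There is also a $3\times3$ $R_0$-matrix for which no single method handles all uniquely solvable $q$ (Example 4.3).

The constructions use the solutions, so they describe the limits of convergence theory and are not proposed as algorithms.

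Parity entered complementarity theory through Murty's theorem [9]: when all principal minors are nonzero, the number of solutions has the same parity for almost every $q$. Our negative results use a classical asymptotic fixed point argument (compare [10]), and related index arguments occur in game dynamics [11,12]. Most of the work lies in the converse statements. There we borrow the use of commutators and cancelling steps from geometric control and extremum seeking [13,14]. Generating polynomial vector fields from a few given ones also appears in [15].

## 2 Preliminaries

Let $\Omega$ be a positive diagonal matrix. With $z=|x|+x$ and $r=\Omega(|x|-x)$, put
$$F(x)=Az+q-r=(\Omega+A)x-(\Omega-A)|x|+q.\tag{2}$$
The zero set $Z$ of $F$ is in bijection with the solution set of (1) [3,7]. A solution is *nondegenerate* if $z+r>0$, that is, if $x$ has no zero entry. We write $A\in R_0$ if $LCP(A,0)$ has only the zero solution. Equivalently, the positively homogeneous map $F_0=F-F(0)$ vanishes only at $0$.

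On the orthant with sign vector $\sigma$, the map $F$ is affine with Jacobian $G_\sigma$. The sign of $\det G_\sigma$ is that of the principal minor of $A$ on $\{i:\sigma_i=1\}$, the empty minor being $1$. If $A\in R_0$ and all solutions are nondegenerate, then
$$\deg A=\sum_{x^*\in Z}\operatorname{sgn}\det G_{\operatorname{sgn}x^*}$$
is independent of $q$. If $\deg A\ne0$, then (1) is solvable for every $q$ [1].

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line.

**Lemma 2.1.** *(i) If all solutions are nondegenerate, each orthant meeting $Z$ has nonsingular $G_\sigma$, and so contains just one point of $Z$.*

*(ii) If $A\in R_0$ and $Z$ is finite and nonempty, then $\operatorname{dist}(x,Z)\le C\|F(x)\|$ for all $x$ (compare [16]).*

**Proof.** (i) Otherwise we could move from a zero along a null vector of $G_\sigma$ to the boundary of the orthant, and obtain a degenerate solution.

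(ii) For $x^*\in Z$ and small $y$, the map $y\mapsto F(x^*+y)$ agrees with a continuous positively homogeneous map vanishing only at $0$. This gives the bound near $Z$. For large $x$, use $\|F_0(x)\|\ge c\|x\|$. Elsewhere use compactness. □

### 2.1 The multi-step modulus-based matrix splitting iteration method

Let $A=M_i-N_i$, $i=1,\dots,s$, with $M_i+\Omega$ nonsingular. The *$s$-step method* is
$$(M_i+\Omega)x^{(k+\frac is)}=N_ix^{(k+\frac{i-1}s)}+(\Omega-A)\big|x^{(k+\frac{i-1}s)}\big|-q,\qquad i=1,\dots,s.\tag{3}$$
The cases $s=1,2$ are the methods of [3,4]. We write $x^{(k+1)}=T(x^{(k)})$.

**Definition 2.1.** The method *converges globally* if, for every $x^{(0)}$, the sequence $x^{(k)}$ converges to a point of $Z$. It *converges linearly* if there are $x^*\in Z$, $C$ and $\rho<1$ such that $\|x^{(k)}-x^*\|\le C\rho^k\|x^{(0)}-x^*\|$ for all $x^{(0)}$ and $k$.

As in the proofs of [3,4,7], convergence refers to $x^{(k)}$, that is, to the pair $(z^{(k)},r^{(k)})$. Our negative results do not exclude convergence of $z^{(k)}$ alone.

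A step of (3) is the map $x\mapsto x+P_iF(x)$, where $P_i=-(M_i+\Omega)^{-1}$ is an arbitrary nonsingular matrix. A composition of such maps in which singular $P_i$ are allowed will be called a *scheme*.

For a map $V$, let $\|V\|_F$ be the least $C$ such that $\|V(x)\|\le C\|F(x)\|$ for all $x$. The symbols $O_F$ and $o_F$ refer to this norm. Let $\mathcal L$ be the set of Lipschitz maps $\Phi$ with $\|\Phi-\mathrm{id}\|_F<\infty$. It contains all schemes. Composition is continuous on $\mathcal L$, because
$$\|\tilde\Phi\tilde\Psi-\Phi\Psi\|_F\le\|\tilde\Phi-\Phi\|_F\big(1+\operatorname{Lip}(F)\|\tilde\Psi-\mathrm{id}\|_F\big)+\operatorname{Lip}(\Phi)\|\tilde\Psi-\Psi\|_F.$$
In particular, *every $s$-step scheme is a $\|\cdot\|_F$-limit of $s$-step methods.* Similarly, if $V$ is Lipschitz and $\|V\|_F$, $\|W_h\|_F$ are bounded, then
$$(\mathrm{id}+hV+o_F(h))\circ(\mathrm{id}+hW_h+o_F(h))=\mathrm{id}+h(V+W_h)+o_F(h).\tag{4}$$

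### 2.2 Two particular two-step schemes

Multiplying $F$ by a nonsingular matrix does not change the set of schemes. When $A-\Omega$ is nonsingular, which holds for almost every $\Omega$, we may therefore take
$$F(x)=Bx+|x|+b.\tag{5}$$

**Lemma 2.2.** *Let $F$ have the form (5), and let $Q\in R^{n\times n}$.*

*(i) For $H\in R^{n\times n}$ and small $h>0$, there is a two-step scheme*
$$x\mapsto x-h(H\Sigma H+Q)F(x)+O_F(h^{3/2}).$$
*Here $\Sigma=\Sigma(x,h)$ is diagonal with entries in $[-1,1]$, and $\Sigma_{ii}=\operatorname{sgn}x_i$ whenever $|x_i|>\sqrt h\,|(HF(x))_i|$.*

*(ii) Let $E$ have the columns $e_i$, $i\in\mathcal I$, and let $R\in R^{|\mathcal I|\times n}$ satisfy $RE=0$. If $I+\kappa RBE$ is nonsingular, then*
$$x\mapsto x+Q\big(F(x)+|x+\kappa ERF(x)|-|x|\big)$$
*is a two-step scheme.*

**Proof.** Let $y=x+P_1F(x)$.

(i) Take $P_1=\sqrt hH$ and $P_2=-\sqrt hH+h(HBH-Q)$. We have $|y|-|x|=\Sigma(y-x)$ with $\Sigma$ as stated. Hence $F(y)=F(x)+\sqrt h(B+\Sigma)HF(x)$, and substitution gives the formula.

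(ii) Take $P_1=\kappa ER$. Then $R|y|=R|x|$, so $RF(y)=(I+\kappa RBE)RF(x)$. Now take $P_2=Q-\kappa(I+QB)E(I+\kappa RBE)^{-1}R$. □

With $H=I$ and $Q=B^T$, part (i) gives the scheme
$$\mathrm{id}-hg_h+O_F(h^{3/2}),\qquad g_h=(B+\Sigma)^TF.\tag{6}$$
Since $\|\Sigma x-|x|\|\le2\sqrt h\|F\|$, we have
$$x^Tg_h\ge(1-2\sqrt h)\|F\|^2-b^TF.\tag{7}$$

## 3 Main results

We first derive the obstructions, then prove the converse for odd parity, and finally treat uniquely solvable problems.

### 3.1 Necessary conditions for global convergence

The *index* of a map $\Phi$ at an isolated fixed point is the local Brouwer degree of $\mathrm{id}-\Phi$.

**Lemma 3.1.1.** *Suppose that $Z$ is finite and the method $T$ converges globally. Then $Z$ is the fixed point set of every $T^p$, $p\ge1$. For all large $p$, the indices of $T^p$ sum to $1$.*

**Proof.** The first assertion holds because a convergent periodic orbit is constant. Let $\mathcal B\supset Z$ be an open ball. By continuity and compactness, there is $N$ such that every point of $\overline{\mathcal B}$ is in $\mathcal B$ at some time in $\{1,\dots,N\}$. Thus orbits starting in $\overline{\mathcal B}$ stay in the compact set $K=\bigcup_{k=0}^NT^k(\overline{\mathcal B})$.

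Take an open ball $\mathcal B'\supset K$. By compactness again, all points of $\overline{\mathcal B'}$ enter $\mathcal B$ within a bounded time. Hence $T^p(\overline{\mathcal B'})\subset\mathcal B'$ for large $p$, and $\mathrm{id}-T^p$ has degree $1$ on $\mathcal B'$. □

**Theorem 3.1.1.** *Suppose that all solutions of (1) are nondegenerate and that some $s$-step method converges globally. Then the number of solutions is odd. If moreover $s=1$ and $A\in R_0$, then $|\deg A|=1$.*

**Proof.** Near a zero with sign vector $\sigma$, the map $T$ is affine with Jacobian $J_\sigma=(I+P_sG_\sigma)\cdots(I+P_1G_\sigma)$. The zero is an isolated fixed point of $T^p$, so $I-J_\sigma^p$ is nonsingular. For odd $p$ the index is
$$\iota_\sigma=\operatorname{sgn}\det(I-J_\sigma^p)=\operatorname{sgn}\det(I-J_\sigma)=\pm1.$$
These numbers sum to $1$, so there is an odd number of them. For $s=1$ we have $I-J_\sigma=-P_1G_\sigma$, and the sum is $\pm\deg A$. □

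For a zero $x^*$, the germ of $y\mapsto F(x^*+y)$ at $0$ is determined by $A$, $\Omega$ and $\operatorname{sgn}x^*\in\{-1,0,1\}^n$. Consequently, for fixed splittings,
$$\text{the germ of }y\mapsto T(x^*+y)-x^*\text{ depends on }(q,x^*)\text{ only through }\operatorname{sgn}x^*.\tag{8}$$

**Theorem 3.1.2.** *Let all principal minors of $A$ be nonzero. If one choice of $\Omega,M_1,\dots,M_s$ gives global convergence for every $q$, then $|\deg A|=1$.*

**Proof.** Here $A\in R_0$, the set $Z$ is always finite, and every $x$ is a zero for some $q$. Thus $\iota_\sigma=\pm1$ is defined for every orthant.

Let $\sigma$ and $\tau$ differ in one entry, and take $x^0$ in the relative interior of their common facet. On a small ball about $x^0$, the degree of $\mathrm{id}-T$ is constant for $q$ near $-F_0(x^0)$. We compare two such vectors $-q$ on opposite sides of the image of the facet under $F_0$.

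If $\det G_\sigma\det G_\tau>0$, the two half-balls are mapped to opposite sides, so $\iota_\sigma=\iota_\tau$. Otherwise they are mapped to the same side, so $\iota_\sigma+\iota_\tau=0$. Hence $\iota_\sigma\operatorname{sgn}\det G_\sigma$ is independent of $\sigma$. Lemma 3.1.1, applied to a generic $q$, gives $\deg A=\pm1$. □

### 3.2 The sufficiency of odd parity

**Theorem 3.2.1.** *Let $A\in R_0$, let all solutions of (1) be nondegenerate, and let $A-\Omega$ be nonsingular. A globally convergent multi-step method with this $\Omega$ exists if and only if (1) has an odd number of solutions.*

Only sufficiency remains. If $n=1$, odd parity forces $A>0$, and $\mathrm{id}-hF$ is a contraction for small $h>0$. For the rest of this subsection, let $n\ge2$ and use the form (5). We shall show that schemes can follow enough vector fields to decrease a Morse function with critical set $Z$.

Call a map in $\mathcal L$ *attainable* if it is a $\|\cdot\|_F$-limit of schemes, of any lengths. Compositions of attainable maps are attainable. Let $\mathcal V$ be the set of Lipschitz vector fields $V$, vanishing on $Z$, for which there are attainable maps $\mathrm{id}+hV+o_F(h)$ as $h\to0$ from either side. Such fields have $\|V\|_F<\infty$ by Lemma 2.1.

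**Lemma 3.2.1.** *(i) $\mathcal V$ is a linear space, and it contains every Lipschitz field in its $\|\cdot\|_F$-closure.*

*(ii) The flow maps of a field in $\mathcal V$ are attainable.*

*(iii) For $v\in R^n$, $i\ne j$, and $\zeta\in C_c^\infty(R)$ with $\zeta(0)=0$, the fields $F_jv$ and $|x_i|\zeta(F_j/x_i)v$ belong to $\mathcal V$. The latter is defined as $0$ where $x_i=0$.*

**Proof.** Part (i) follows from (4) and the definition.

For (ii), compose $m$ copies of an attainable map $\mathrm{id}+hV+o_F(h)$ with $h=t/m$. Along the resulting orbit, $\|F\|$ grows by at most the bounded factor $(1+C|h|)^m$. Each local error relative to the flow is therefore $o(h)\|F(x)\|$, where $x$ is the starting point. Since the flow is Lipschitz, the total error is $o(1)\|F(x)\|$.

For (iii), clearly $F_jv\in\mathcal V$. Lemma 2.2(ii), with $E=e_i$, $R=e_j^T$ and $Q=hve_i^T$, then gives
$$(|x_i+\kappa F_j|-|x_i|)v\in\mathcal V.\tag{9}$$
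The one possibly excluded value of $\kappa$ is covered by (i).

Approximate $\zeta'$ uniformly within $\varepsilon$ by a compactly supported step function with no jump at $0$. Its integral from $0$ has the form $\tilde\zeta(t)=\sum_kc_k(|t-t_k|-|t_k|)$, with $t_k\neq0$ and $\sum c_k=0$. It satisfies $|\zeta(t)-\tilde\zeta(t)|\le\varepsilon|t|$. Thus
$$|x_i|\tilde\zeta(F_j/x_i)=\sum_kc_k|t_k|\big(|x_i-F_j/t_k|-|x_i|\big)$$
differs from $|x_i|\zeta(F_j/x_i)$ by at most $\varepsilon|F_j|$. The latter function is Lipschitz, since $\zeta'(t)$ and $\zeta(t)-t\zeta'(t)$ are bounded. Now apply (9) and (i). □

About each $x^*\in Z$, choose an open ball $U(x^*)$ whose closure lies in an open orthant. Let $U$ be the union of these balls. We write $[X,Y]=Y'X-X'Y$.

**Lemma 3.2.2.** *Let $X_1,\dots,X_m\in\mathcal V$, $m\ge2$, be smooth on $U$. Suppose there are a compact $K\subset U$ and $c>0$ such that, for each $x\notin K$, some $X_l$ vanishes on the ball of radius $c\|F(x)\|$ about $x$. Then $W=[X_m,[\dots,[X_2,X_1]]]$, extended by zero outside $U$, belongs to $\mathcal V$ and is supported in $K$.*

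**Proof.** The assertion about the support is immediate. Let $C_t$ be the corresponding iterated group commutator of the time-$t$ flows. It is attainable, and all points visited in evaluating $C_t(x)$ lie within $C|t|\|F(x)\|$ of $x$.

If $x\notin K$ and $t$ is small, independently of $x$, the flow of some $X_l$ fixes all these points. Deleting one letter from an iterated commutator makes it trivial. Hence $C_t(x)=x$.

Near $K\cup Z$ all flows are smooth for small $t$. The usual expansion [17] gives
$$C_t(x)=x\pm t^mW(x)+t^{m+1}S(t,x)$$
with $S$ smooth. Since $S$ vanishes on $Z$, Lemma 2.1 gives $\|S\|\le C\|F\|$ on $K$. Thus $C_t=\mathrm{id}\pm t^mW+O_F(t^{m+1})$ globally. Replacing $X_1$ by $-X_1$ gives the other sign. □

Let $\mathcal W(x^*)$ be the space of smooth fields in $\mathcal V$ with compact support in $U(x^*)$. Taking $K$ to be a compact neighborhood of the support in Lemma 3.2.2, we obtain
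$$[X,\mathcal W(x^*)]\subset\mathcal W(x^*)\quad\text{for every }X\in\mathcal V\text{ that is smooth on }U.\tag{10}$$

**Lemma 3.2.3.** *Every matrix of trace zero is the Jacobian at $x^*$ of a field in $\mathcal W(x^*)$.*

**Proof.** By Lemma 2.1, the set $K_\delta=\{x:\|F(x)\|_\infty\le2\delta\|x\|_\infty\}$ is a compact subset of $U$ for small $\delta$. We define $2n$ functions.

- For each $j$, choose $i\ne j$ and put $\varphi_j=|x_i|\zeta(F_j/x_i)$, where $\zeta$ is supported in $[-\delta,\delta]$, $\zeta(0)=0$ and $\zeta'(0)=1$. This function vanishes where $|F_j|\ge\delta\|x\|_\infty$.
- For each $i$, choose $j\ne i$ and put $\varphi_{n+i}=F_j+\operatorname{sgn}(x_i^*)|x_i|\zeta(F_j/x_i)$, where now $\zeta(t)=t$ on the range of $F_j/x_i$ over $U$. This function equals $2F_j$ on $U(x^*)$. It vanishes on each ball of $U$ whose $i$th sign is opposite to that of $x^*$.

Distinct zeros lie in distinct orthants. Therefore any list containing fields $\varphi_1v_1,\dots,\varphi_{2n}v_{2n}$ satisfies the vanishing hypothesis of Lemma 3.2.2 with $K=K_\delta\cap U(x^*)$. Also, $\nabla\varphi_l(x^*)\ne0$ for every $l$.

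The fields $PF$ have arbitrary Jacobians at $x^*$. Start with one whose Jacobian is not scalar, and bracket it successively with the $\varphi_lv_l$. Only scalar matrices commute with $v\nabla\varphi_l(x^*)^T$ for all $v$. So we can choose each $v_l$ to keep the Jacobian nonzero, and hence nonscalar, as its trace is zero.

Thus the Jacobians of the fields in $\mathcal W(x^*)$ include a nonzero matrix of trace zero. By (10), they form a subspace invariant under commutators with all matrices. The simplicity of $\mathfrak{sl}_n(R)$ completes the proof. □

**Lemma 3.2.4.** *Every Lipschitz field with compact support in $R^n\setminus Z$ belongs to $\mathcal V$.*

**Proof.** Fix $x^*\in Z$, and write $\mathcal W=\mathcal W(x^*)$ and $y=x-x^*$.

*Step 1: brackets with arbitrary fields.* Let $\mathcal A$ consist of the smooth fields $X$ on $U(x^*)$ with $X(x^*)=0$ and $[X,\mathcal W]\subset\mathcal W$. It is a Lie algebra by the Jacobi identity. By Lemmas 2.1 and 3.2.1(i), it is closed among smooth fields under $C^1$ convergence on compact sets.

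Let $\mathcal F$ be the space of functions $\varphi$ with $\varphi v\in\mathcal A$ for all $v$. Fix $i\ne j$. By (10) and Lemma 3.2.1(iii), $\mathcal F$ contains all linear forms in $y$ and all $F_j^kx_i^{1-k}$, $k\ge2$. For any matrix $\Gamma$,
$$[\Gamma y,\varphi v]=(\nabla\varphi^T\Gamma y)v-\varphi\Gamma v,$$
so $\mathcal F$ is invariant under the operators $y_a\partial/\partial y_b$. Since $x_i^*\ne0$, the identity
$$y^T\nabla(F_j^kx_i^{-m})=(k-m)F_j^kx_i^{-m}+mx_i^*F_j^kx_i^{-m-1}$$
shows that $F_j^kx_i^{-m}\in\mathcal F$ for all $m\ge k-1$. Approximating $x_i^{k-1}$ in $C^1$ by polynomials in $1/x_i$ gives $F_j^k\in\mathcal F$.

The homogeneous polynomials of degree $k$ form an irreducible module under the operators $y_a\partial/\partial y_b$. Thus $\mathcal F$ contains all polynomials vanishing at $x^*$. By approximation, $\mathcal A$ contains all smooth fields vanishing there.

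*Step 2: fields supported in one small cube.* By Lemma 3.2.3 there is $0\neq W\in\mathcal W$. Choose coordinates $u$ on a small cube in $U(x^*)\setminus\{x^*\}$ in which $W=\partial_1$. By Step 1, $\partial_1Y=[W,Y]\in\mathcal W$ for every smooth $Y$ compactly supported in the cube. Hence, for each $k$, there are $W_0,W_1\in\mathcal W$ equal to $\partial_k$ and $u_k\partial_k$ on a smaller cube. For smooth $\varphi$ supported in the smaller cube,
$$2\varphi\partial_k=[\varphi\partial_k,W_1]-[u_k\varphi\partial_k,W_0]\in\mathcal W.$$
By uniform approximation, $\mathcal V$ contains all Lipschitz fields compactly supported in that cube.

*Step 3: transport across the orthants.* Call $p\notin Z$ *good* if $\mathcal V$ contains all Lipschitz fields supported in some neighborhood of $p$. The good points form a nonempty open subset of the connected set $R^n\setminus Z$. It remains to show that this subset is closed.

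Let $p\notin Z$ be a limit of good points. Choose $j$ and a ball about $p$ on which $F_j\ne0$. In this ball, choose a good point $p'$ such that $v=p-p'$ has no zero entry. For a suitable $t$, the time-$t$ flow $\Phi$ of $F_jv$ takes $p'$ to $p$. Near $p'$ it is given by
$$\Phi(x)=x+a(x)v,\qquad\int_0^{a(x)}\frac{d\tau}{F_j(x+\tau v)}=t.$$
Every line with direction $v$ meets the coordinate hyperplanes only finitely often. By dominated convergence, the integral is a $C^1$ function of $x$ and its upper limit. Hence $\Phi$ is $C^1$ near $p'$, and likewise $\Phi^{-1}$ is $C^1$ near $p$.

Let $V$ be Lipschitz and supported close to $p$. Its pullback by $\Phi$ is continuous, so it can be uniformly approximated by Lipschitz fields $Y$ supported close to $p'$. These lie in $\mathcal V$. If $\Psi_h$ is the flow of $Y$, then the attainable map $\Phi\Psi_h\Phi^{-1}$ equals
$$\mathrm{id}+h(\Phi'Y)\circ\Phi^{-1}+o_F(h).$$
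The field $(\Phi'Y)\circ\Phi^{-1}$ can be made arbitrarily close to $V$ in $\|\cdot\|_F$. So $V\in\mathcal V$, and $p$ is good. □

**Proof of Theorem 3.2.1.** Let $|Z|=2m+1$. There is a smooth function $L$ with critical set $Z$, equal to $\|x\|^2/2$ outside a compact set, such that
$$\nabla L=x-x^*\quad\text{near }m+1\text{ of the zeros }x^*,$$
$$\nabla L=\operatorname{diag}(-1,1,\dots,1)(x-x^*)\quad\text{near the other }m.$$
Indeed, by compactly supported changes of $\|x\|^2/2$ we can insert $m$ pairs of nondegenerate critical points of indices $0$ and $1$ [18, Lemma 8.2]. We then move small Morse charts to the points of $Z$ by the disc theorem [19, Chapter 8, Section 3]. This states that, for $n\ge2$, any two equally long lists of disjoint, orientation-preserving embeddings of the closed $n$-disc in $R^n$ differ by a compactly supported diffeomorphism.

Let $g_h$ be as in (6), with $h\le1/16$. In a fixed neighborhood of $x^*$ it equals $G^TG(x-x^*)$, where $G=F'(x^*)$. At each of the $m$ saddles, Lemma 3.2.3 gives a field in $\mathcal W(x^*)$ with Jacobian
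$$G^TG+\operatorname{diag}(1,-d,\dots,-d),\qquad d=\frac{1+\operatorname{tr}G^TG}{n-1}.$$
Let $W$ be the sum of these fields. Then $\nabla L^T(W-g_h)\le-c\|F\|^2$ near every zero. By (7), the same holds for large $x$.

The remaining points lie in a compact subset of $R^n\setminus Z$, on which $\nabla L\ne0$ and $g_h$ is uniformly bounded. Choose $0\le\chi\in C_c^\infty(R^n\setminus Z)$ equal to $1$ on this subset. The field $V=W-\kappa\chi\nabla L$ lies in $\mathcal V$ by Lemma 3.2.4. For large $\kappa$,
$$\nabla L^T(V-g_h)\le-c\|F\|^2\quad\text{on }R^n,\text{ uniformly in }h.$$

By (4) and (6), there are schemes, and hence methods, of the form $T=\mathrm{id}+h(V-g_h)+o_F(h)$. The Hessian of $L$ is bounded and $\|\nabla L\|\le C\|F\|$. For small $h$ it follows that
$$L(Tx)\le L(x)-\tfrac12ch\|F(x)\|^2.$$
Since $L$ is bounded below, $F(x^{(k)})\to0$. Thus $\operatorname{dist}(x^{(k)},Z)\to0$ and $x^{(k+1)}-x^{(k)}\to0$. As $Z$ is finite, $x^{(k)}$ converges to one of its points. □

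### 3.3 Uniquely solvable problems

We now turn to the condition of [7]. The solution may be degenerate, and the number of steps will not depend on $n$.

**Theorem 3.3.1.** *Let $n\ge3$ and let $A-\Omega$ be nonsingular. The following are equivalent:*

*(i) $A\in R_0$ and (1) has a unique solution;*

*(ii) some ten-step method converges linearly;*

*(iii) some multi-step method converges linearly.*

The idea is to push the iterate in the direction of the solution whenever it is far from the ray through the solution. We isolate the required estimate.

Let $\theta$ be a vector function and $\lambda=1+\lambda_0$ a scalar function on $R^m$, where $\theta$ and $\lambda_0$ are Lipschitz and positively homogeneous. Assume that $\theta$ and $\lambda$ vanish at a point $u^*$, necessarily nonzero, and that
$$\|u-u^*\|\le C(\|\theta(u)\|+|\lambda(u)|)\quad\text{for all }u.\tag{11}$$
Write $u=tu^*+y$ with $y\perp u^*$, and put $\mathcal C=\{u:\|y\|\le\delta t\}$. For small $\delta$ we have $\lambda_0<0$ on $\mathcal C\setminus\{0\}$. Applying (11) at $u/|\lambda_0(u)|$ gives the first of the following bounds, and Lipschitz continuity gives the others:
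$$c\|y\|\le\|\theta\|\le C\|y\|,\qquad|\lambda-1+t|\le C\|y\|\qquad\text{on }\mathcal C.\tag{12}$$

**Lemma 3.3.1.** *Suppose that, uniformly for small $h>0$, maps $p_h$ satisfy $\|p_h\|\le C\|\theta\|$ everywhere and $y^Tp_h\ge c\|y\|^2$ on $\mathcal C$. Then there are $\Lambda,\varepsilon,c_0>0$ and a Lipschitz function $L$, with $L(u^*)=0$ and $L\ge c\|u-u^*\|$, having the following property. If a function $\psi$ satisfies*
$$|\psi|\le2\|\theta\|_1,\qquad\psi\ge\|\theta\|_1-\varepsilon\|u\|,\tag{13}$$
*then, for all small $h$ and all $u$, the point $u'=u-hp_h+h(\lambda+\Lambda\psi)u^*$ satisfies $L(u')\le(1-c_0h)L(u)$.*

**Proof.** If $\theta(u)=0$ and $\lambda_0(u)\le0$, then (11) and homogeneity show that $u$ is a nonnegative multiple of $u^*$. Put $\mathcal D=\{u:\|y\|\ge\delta t/4\}$. By compactness of the unit sphere, there are $\Lambda_0,c_1>0$ with
$$\lambda_0+\Lambda_0\|\theta\|_1\ge2c_1\|u\|\quad\text{on }\mathcal D.$$
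Let $d(u)=\|y\|-\delta t/2$, and choose $\Lambda_1>0$ with $d(u-hp_h)\le d(u)+\frac\delta2h\Lambda_1\|\theta\|_1$. Set $\Lambda=\Lambda_0+\Lambda_1$ and $\varepsilon=c_1/\Lambda$. Then
$$d(u')\le d(u)-\tfrac\delta2h(1+c_1\|u\|)\quad\text{on }\mathcal D.\tag{14}$$
Outside $\mathcal D$ we have $t>0$ and $d(u')\le-\delta t/4+Cht\le0$. Hence $d_+=\max(d,0)$ never increases.

Put $L_0=|t-1|+\gamma_1\|y\|$ and $L=L_0+\gamma_2d_+$. There are three regions.

(a) On $\mathcal C$, the hypotheses and (12) give
$$\|y'\|\le(1-ch)\|y\|,\qquad|t'-1|\le(1-h)|t-1|+Ch\|y\|.$$
For large $\gamma_1$, the function $L_0$ decreases by at least $ch\|u-u^*\|$.

(b) If $\|u\|\le\eta$, then $u'=u+hu^*+O(h\eta)$. For a small fixed $\eta$, the function $L_0$ decreases by at least $h/2$.

(c) Elsewhere $d(u)\ge c(1+\|u\|)$. By (14), $d_+$ decreases by at least $ch(1+\|u\|)$, while $L_0$ increases by at most $Ch(1+\|u\|)$.

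For large $\gamma_2$, therefore, $L$ decreases everywhere by at least $ch\|u-u^*\|$. Since $L$ is comparable to $\|u-u^*\|$, the lemma follows. □

**Proof of Theorem 3.3.1.** Clearly (ii) implies (iii). Assume (iii). Every zero of $F$ is a fixed point, so the solution is unique. If $F_0(v)=0$ with $v\ne0$, then $F(tv)$ is constant for $t>0$. For each $k$, the vector $T^k(tv)-tv$ is then bounded as $t\to\infty$, which contradicts linear convergence. Hence (i) holds.

Assume (i), use the form (5), and let $Z=\{x^*\}$. It suffices to find a scheme with at most ten steps that reduces, by a fixed factor less than one, a Lipschitz function comparable to $\|x-x^*\|$. Indeed, we may add identity steps, and this property survives small perturbations in $\|\cdot\|_F$.

If $q=0$, then (7) and Lemma 2.1 show that the two-step scheme (6) reduces $\|x\|$ in this way.

Otherwise, relabel the coordinates so that $b_n\ne0$, and put
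$$\Pi=I-be_n^T/b_n,\qquad\theta=\Pi F,\qquad\lambda=F_n/b_n.$$
Then $\Pi b=0$, $\theta_n=0$ and $F=\theta+\lambda b$. By Lemma 2.1, we are in the setting (11) with $u=x$.

*The first four steps.* Let $\ell=\Pi^T\Pi e_n$, so that $\Pi^T\theta=\theta+e_n\ell^TF$. Apply Lemma 2.2(i) with $H=\Pi$ and $Q=\Pi B\Pi$. This pair of steps is exactly $x\mapsto x-h\Sigma\theta-h\Pi B\theta$. Apply it again with
$$H=e_n\ell^T/\sqrt{\ell_n},\qquad Q=B^T\Pi^T\Pi-\Pi B\Pi-x^*e_n^T/b_n.$$
If $\ell_n=\|\Pi e_n\|^2=0$, then $\ell=0$ and we take $H=0$. In either case $H\Sigma HF=\Sigma_{nn}e_n\ell^TF$. The four steps together give
$$x\mapsto x-hp_h+h\lambda x^*+O_F(h^{3/2}),\qquad p_h=(B+\Sigma)^T\Pi^T\theta,\tag{15}$$
where $\Sigma$ takes its last diagonal entry from the second pair and the others from the first.

The first pair moves $x$ by $O(h\|\theta\|)$, and $|\ell^TF|\le C\|\theta\|$. So $\Sigma_{ii}=\operatorname{sgn}x_i$ whenever $|x_i|>C\sqrt h\|\theta\|$. On $\mathcal C\setminus\{0\}$, with $\delta$ and $h$ small, this gives $\Sigma x^*=|x^*|$. Hence $\Pi(B+\Sigma)x^*=-\Pi b=0$, and
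$$y^Tp_h=x^Tp_h=\theta^T\big(\theta+\Pi(\Sigma x-|x|)\big)\ge(1-C\sqrt h)\|\theta\|^2\ge c\|y\|^2.$$
Lemma 3.3.1 now supplies $\Lambda$, $\varepsilon$ and $L$.

*The last six steps.* Let $\pi$ be a cyclic permutation of $\{1,\dots,n-1\}$ of length $n-1\ge2$. Partition this set into at most three sets $\mathcal I$ with $\pi(\mathcal I)\cap\mathcal I=\emptyset$. For each of them, let $R$ have the rows $e_{\pi(i)}^T\Pi$, $i\in\mathcal I$. Row $j$ of $\Pi$ is supported on $\{j,n\}$, so $RE=0$. For large $\kappa$, apply Lemma 2.2(ii) with
$$Q=h\Lambda\kappa^{-1}x^*\sum_{i\in\mathcal I}e_i^T\Pi.$$
By (4), these pairs add $h\Lambda\psi x^*+o_F(h)$ to (15), where
$$\psi=\frac1\kappa\sum_{i<n}\big(\theta_i+|x_i+\kappa\theta_{\pi(i)}|-|x_i|\big).$$
We have $|\psi|\le(1+1/\kappa)\|\theta\|_1$ and $\psi\ge\|\theta\|_1-C\|x\|/\kappa$. Fix $\kappa$ so large that (13) holds. For small $h$, the whole scheme then satisfies $L(Tx)\le(1-c_0h/2)L(x)$. □

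For generic data, fewer steps are enough.

**Theorem 3.3.2.** *Let $n\ge3$ and $k=\lfloor(n-1)/2\rfloor$. Suppose that $A\in R_0$, that (1) has a unique solution and it is nondegenerate, and that $e_1,\dots,e_k,Ae_1,\dots,Ae_k,q$ are linearly independent. Then, for every $\Omega$, there is a linearly convergent method with two steps if $n$ is odd, and with three steps if $n$ is even.*

All the hypotheses other than unique solvability hold for almost every $(A,q)$.

**Proof.** Write $x=(\xi,u)$ with $\xi\in R^k$. The vectors $(A\pm\Omega)e_i$, $i\le k$, and $q$ are independent. After multiplying (2) by a nonsingular matrix, we may therefore assume that
$$F=\big(\xi-\alpha(u),\ |\xi|-\beta(u),\ \mu(u),\ \lambda(u)\big).$$
Here $\alpha,\beta,\mu,\lambda-1$ are continuous and linear on each orthant. The scalar component $\mu$ occurs only for even $n$; for odd $n$ we put $\mu=0$.

Set $\theta=(|\alpha|-\beta,\mu)$. Lemma 2.1, applied at $(\alpha(u),u)$, gives (11). By nondegeneracy, $\theta$ is linear on $\mathcal C$ for small $\delta$. By (12), there is a matrix $\Theta$ with $\Theta\theta=y$ on $\mathcal C$. Apply Lemma 3.3.1 with $p_h=\Theta\theta$.

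Let $f=|\xi|-\beta(u)$, and consider the following steps. Each right-hand side is evaluated at the current point, and the third step is omitted for odd $n$:
$$\begin{aligned}
(\xi,u)&\mapsto\big(\alpha+\kappa f,\ \ u-h\Theta(f,\mu)+h\lambda u^*\big),\\
(\xi,u)&\mapsto\big(\alpha+\kappa\mu e_1,\ \ u+h\Lambda\kappa^{-1}(f_1+\dots+f_k)u^*\big),\\
(\xi,u)&\mapsto\big(\alpha,\ \ u+h\Lambda\kappa^{-1}f_1u^*\big).
\end{aligned}$$
Each has the form $x+PF(x)$. Put $\nu=\|\xi-\alpha(u)\|$. For fixed $\kappa$, one iteration gives
$$u'=u-h\Theta\theta+h(\lambda+\Lambda\psi)u^*+O(h\nu+h^2\|F\|),\qquad\nu'=O(h\|F\|),$$
where
$$\kappa\psi=\sum_{i\le k}(|\alpha_i+\kappa\theta_i|-\beta_i)+(|\alpha_1+\kappa\mu|-\beta_1),$$
with the last term omitted for odd $n$. Since $\beta_i=|\alpha_i|-\theta_i$, condition (13) holds for large $\kappa$. Also $\|F\|\le C(L(u)+\nu)$. For small $h$ we obtain
$$L(u')+\sqrt h\,\nu'\le(1-c_0h/2)\big(L(u)+\sqrt h\,\nu\big).$$
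As before, a small perturbation turns this scheme into a linearly convergent method. □

## 4 Examples

The following examples are exact and apply to every choice of $\Omega$ in their negative assertions. We write $\mathbf 1=(1,\dots,1)^T$.

**Example 4.1.** Let $A=2\cdot\mathbf 1\mathbf 1^T-3I$ with $n\ge3$. Its principal minors of order $k$ equal $(2k-3)(-3)^{k-1}\ne0$, so $A\in R_0$. For $q=\mathbf 1$, a solution with support of size $k\ge1$ has entries $1/(3-2k)$ there. The solutions are thus $0,e_1,\dots,e_n$, all nondegenerate, and $\deg A=1-n$. In particular, (1) is solvable for every $q$. For almost every $q$, the number of solutions has the parity of $1-n$.

(i) If $n$ is odd, then for almost every $q$ no method converges globally, whatever the number of steps and the splittings.

(ii) If $n$ is even, then for almost every $q$ some multi-step method converges globally, but no one-step method does. No single method works for all $q$.

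These statements follow from Theorems 3.1.1, 3.1.2 and 3.2.1. The case $n=3$ is a classical example of even parity; see [2,9].

**Example 4.2.** One step is not enough in Theorem 3.3.1. Let $A=-I$ and $q=0$. Then $A\in R_0$, $Z=\{0\}$ and $F=-z-r\le0$. For a one-step method $x\mapsto x+PF(x)$, the quantity $\mathbf 1^TP^{-1}x^{(k)}$ never increases. If it starts negative, then $x^{(k)}\not\to0$. On the other hand, a small perturbation of the two-step scheme (6) converges linearly.

**Example 4.3.** The splittings in Theorem 3.3.1 must depend on $q$. Let
$$A=\begin{pmatrix}-1&0&0\\2&1&0\\-1&-1&-1\end{pmatrix},\qquad q(a)=\begin{pmatrix}1\\-a\\\min\{a,1\}\end{pmatrix},\qquad0<a<2.$$
All principal minors are nonzero, so $A\in R_0$. The first row forces $z_1\in\{0,1\}$. The only solutions are $(0,a,0)^T$, when $a\le1$, and $(1,0,0)^T$, when $a\ge1$. Theorem 3.3.1 thus applies to each $a\ne1$.

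Suppose that a method, with any number of steps, converges globally for $a=1/2$. For $a\le1$, the zero $x^*(a)$ belonging to the first solution has signs $(-,+,0)$. By Lemma 3.1.1, some $T^p$ has an isolated fixed point of index $1$ at $x^*(1/2)$. By (8), the same holds at $x^*(1)$ when $a=1$.

A nonzero degree persists under perturbation. For all $a>1$ close to $1$, the map $T^p$ therefore has a fixed point with negative first entry. The only zero of $F$ has positive first entry. Hence the method has a periodic orbit that does not converge to the unique solution.

## 5 Concluding remarks

For $R_0$-matrices and nondegenerate solutions, parity is the only obstruction to global convergence of a multi-step modulus-based method. For $n\ge3$, the uniqueness condition of [7], together with the $R_0$-property, is exactly the condition under which linear convergence can be achieved. Splittings that depend on $A$ alone face further obstructions.

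Three questions remain. We do not know whether two steps always suffice in Theorem 3.3.1, or whether the number of steps in Theorem 3.2.1 can be bounded. We also do not know which matrices of degree $\pm1$ admit one method for all $q$.
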